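# Assigning Reviewers from the Free Set: A Logarithmic Loss under Rising Load

Claude

*Autonomous unpublished manuscript*

## Abstract

In online reviewer assignment, every arriving paper must go to reviewers who are currently free, and they stay busy until their reviews are done. Gurushankar showed that Greedy and the Whittle index both have competitive ratio zero against the optimal online policy. Both are *free-set policies*: they look only at the arriving paper and at who is free.

We prove that every free-set policy has competitive ratio zero, even if it is randomized and designed for the instance. We also find the exact order of the loss when one paper arrives per step, each paper needs one reviewer, and review times never exceed the pool size. In that setting the best free-set policy has worst-case ratio $\Theta(1/\log R)$ on pools of at most $R$ reviewers, and $\Theta(1/\log\frac{2}{1-\rho})$ at load at most $\rho$. For any number of reviewers per paper, the ratio remains zero if the policy also sees each free reviewer's history and all papers up to one mean review time ahead.

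## 1 Introduction

An editor can save an expert for a better paper only while someone else is free to take the papers that arrive in the meantime. How selective the editor should be therefore depends on how long this spare capacity will last. That depends on the reviewers who are busy.

Gurushankar (2026a) models journal assignment with policies that decide from the current scores and the free set. That paper derives a Whittle index and shows that both the index and Greedy can earn an arbitrarily small fraction of the optimal online reward. Its two examples do not rule out a better rule of the same form, since in each one the failing policy is beaten by another such rule.

We show that no rule of this form has a positive ratio. Throughout, one paper arrives per step and the pool is large enough that no paper waits.

- We construct instances on which every free-set policy earns an $O(1/\log R)$ fraction of the optimum. In terms of load, the fraction is $O(1/\log\frac{2}{1-\rho})$. The scores are both independent across reviewers and rank one.
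- With one reviewer per paper, we match both bounds by a randomized free-set policy. This holds for every joint score distribution and every review-time distribution supported on $\{1,\dots,R\}$.
- For any number of reviewers per paper, the ratio stays zero for a wider class that allows clocks, reviewer histories and lookahead. The class contains every policy tested by Gurushankar (2026a), including the two that read future papers.

## 2 Related Work

**Index policies for reviewer assignment.** The closest results are Theorems 5 and 6 of Gurushankar (2026a), each of which concerns a single policy. Gurushankar (2026b) derives a Lagrangian index and proves it optimal in a mean-field limit under a non-degeneracy condition. That paper also observes that the number of busy servers does not depend on the policy, a fact we use throughout. Any index of the score vector computed in advance, with ties broken without memory, is subject to our bound. There is no conflict with mean-field optimality, which concerns many copies of a fixed instance.

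**Simple policies for reusable resources.** When requests may be turned away, constant ratios are known (Dickerson et al. 2021; Rusmevichientong, Sumida, and Topaloglu 2020). In a loss system with regular valuations, static prices earn 78.9% of the revenue of a policy that tracks how long each unit has been in use (Elmachtoub and Shi 2023). We show that such information has unbounded value once assignment is mandatory.

**Stopping with an unknown horizon.** Hajiaghayi, Kleinberg, and Sandholm (2007) show that no constant ratio is possible when the number of buyers is unknown. For a random horizon of at most $n$ steps, Alijani et al. (2020) prove an $\Omega(\log n/\log\log n)$ gap to a prophet, even for a seller who knows all the values. We borrow their idea of spreading value evenly over many horizon scales, and Theorem 2 embeds an example of their kind. Here the horizon is created by i.i.d. review times, and an online policy can observe it. The sharp rate in Theorems 1 and 3 needs different arguments.

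## 3 Model

We use the model of Gurushankar (2026a) with arrival probability one. There are $R$ reviewers, all initially free. At step $t=1,2,\dots$ a paper arrives with a score vector $S^{(t)}\in[0,1]^R$, drawn independently from a known distribution. It must be assigned to $K$ free reviewers, and it earns the sum of their scores. Each assignment draws an independent integer duration $D$. A reviewer assigned at step $i$ *returns* at step $i+D$ and can be assigned from then on.

All our instances are **queue-free**, meaning that $R=Kd$ and $1\le D\le d$ for an integer $d$. For $K=1$ this says only that $D\le R$. The load is $\rho=K\,\mathbb E[D]/R$.

Write $\mathrm{Val}(\pi)$ for the long-run average expected reward of a policy $\pi$. Write $\mathrm{OPT}$ for that of the best online policy, which may use the residual busy times. The competitive ratio of a rule is the infimum of $\mathrm{Val}/\mathrm{OPT}$ over instances with $\mathrm{OPT}>0$.

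**Definition 1 (Free-set and local policies).** A *free-set policy* chooses by a fixed function of the free set, the current score vector and fresh random bits. A *local policy* may also use the time $t$, a random seed shared by all steps, all score vectors up to step $t+\mathbb E[D]$, and the past assignment and return times of the reviewers now free. Both may depend arbitrarily on the instance.

Put $Y=d-D$. A review is *early* if $Y>0$ and *on time* otherwise. An early review assigned at step $i$ has the *interval* $[i+D,\,i+d-1]$, which contains $Y$ steps. Let $N_t$ be the number of reviewers left free after step $t$. The last $d$ papers account for exactly $R$ reviews, and all older reviews are complete. So for $t\ge d$, under every policy,

$$N_t=\text{the number of intervals containing }t .$$

Only reviews assigned after step $t-d$ affect $N_t$. A given free reviewer can be kept free at step $t$ exactly when $N_t\ge1$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

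## 4 The Early-Return Instance

**Definition 2.** For integers $n,K\ge1$ and even $b\ge4$, put
$$\beta=(4b)^{-n},\qquad L=\beta^{-2},\qquad L_j=Lb^j,\qquad d=4L_n .$$
The instance $I(n,b,K)$ has one *expert*, with score $S$. All other reviewers always score zero. For $1\le j\le n$,
$$\Pr[S=2^j]=\frac1{L_j},\qquad \Pr[Y=L_j]=\frac{\beta\,2^{-j}}{KL_j}.$$
The remaining mass of both $S$ and $Y$ is at zero.

Dividing the scores by $2^n$ puts them in $[0,1]$ and changes no ratio. With only one nonzero coordinate, the scores are both independent and rank one.

The expert usually returns to find no spare reviewer and must be assigned at once. With probability about $\beta2^{-j}$ she returns inside an interval of length $L_j$, which is long enough to wait for a score of $2^j$. Each of the $n$ scales is therefore worth about $\beta$.

**Lemma 1.** *On $I(n,b,K)$ we have $\mathrm{OPT}\ge\beta n/(24d)$. This reward is earned by a policy that learns of returns only when they occur.*

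An interval's length is revealed by the reviewer who returns early. To keep the expert free, the policy must assign that reviewer, who then leaves the free set. Proofs are deferred to the supplement.

## 5 Theoretical Limits on Performance

### Every free-set policy loses a logarithm

**Theorem 1.** *On $I(n,4,1)$, every free-set policy has $\mathrm{Val}\le (C/n)\,\mathrm{OPT}$. This instance has $R=2^{10n+2}$ and $1/(1-\rho)\le2^{14n+3}$.*

A free-set policy is not entirely without memory. It can rearrange the order in which reviewers return and then read their names as a clock. The proof shows that this order changes too slowly to help. If a true clock is supplied, a slightly weaker bound still holds.

**Theorem 2.** *For every $K$, every local policy on $I(n,2n+2,K)$ has $\mathrm{Val}\le(288/n)\,\mathrm{OPT}$. This fraction is $O(\log\log d/\log d)$, where $d=R/K$. Hence every local policy has competitive ratio zero.*

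### A matching guarantee

**Theorem 3.** *Every queue-free instance with $K=1$ has a randomized free-set policy with*
$$\mathrm{Val}\ \ge\ \frac{c\cdot\mathrm{OPT}}{\log(2B)},\qquad B=\min\Big\{R,\ \frac1{1-\rho}\Big\}.$$

**Corollary 1.** *Among queue-free instances with $K=1$, the worst-case ratio of the best free-set policy is $\Theta(1/\log R)$ for pool size at most $R$, where $R\ge2$. It is $\Theta(1/\log\frac2{1-\rho})$ for load at most $\rho$, where $0<\rho<1$.*

The corollary follows from Theorem 3 and from Theorem 1 with the largest admissible $n$.

To prove Theorem 3 we sort the optimal policy's assignments by how long the reviewer was held, and we imitate the best class. This follows the classify-and-select method of Awerbuch et al. (1994). The imitation uses the following rule, stated for $K=1$.

**Definition 3 (Reserve rule).** The rule $(m,h,q)$ fixes $m$ reviewers, called *members*, and tosses a coin of bias $q$ at each step. If some member is free, the paper goes to a uniformly random free member when (i) nobody else is free, (ii) more than $h$ members are free, or (iii) the coin lands heads. Otherwise it goes to a non-member. If $F_t$ members are free when paper $t$ arrives, the rule's *occupancy* is
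$$\mathrm{occ}=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\min\{F_t,h\}.$$

Members who are forced out together tend to return together. They could form a few bunches and miss most of the spare capacity. The next lemma shows that bunching costs only a constant factor. Let $\mu=\mathbb E[Y]=(1-\rho)R$. Let $\kappa_\ell$ be the expected minimum of $N_t$ over $\ell$ consecutive steps, all at least $R$.

**Lemma 2 (Occupancy).** *There is an absolute constant $C_0$ with the following property. Let $\ell\le R/7$ be a power of two, and put $\kappa=\kappa_\ell$ and $p=\min\{1,\kappa\}$. Suppose $\kappa>0$ and $\mu\le p\ell/C_0$. Then the reserve rule with*
$$h=\lfloor\kappa/4\rfloor+1,\qquad m=\lceil hR/\ell\rceil,\qquad q=h/(8\ell)$$
*has $\mathrm{occ}\ge ph/2304$.*

Occupancy is turned into reward by contention resolution, in the spirit of Chekuri, Vondrák, and Zenklusen (2014). For nonnegative functions $x_r$ of the score vector, write $V(x)=\sum_r\mathbb E[S_r\,x_r(S)]$.

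**Lemma 3 (Rounding).** *Fix a reserve rule $(m,h,q)$. Suppose numbers $f_r\ge0$ and $\varphi>0$ satisfy, for all $r$ and $s$,*
$$x_r(s)\le f_r\le\varphi,\qquad \mathbb E\,x_r(S)\le \frac{f_r\,q}{h},\qquad \sum_r f_r\le\varphi m,\qquad \sum_r x_r(s)\le\frac{\varphi m}{h}.$$
*Then some free-set policy has $\mathrm{Val}\ge \mathrm{occ}\cdot V(x)/(8\varphi m)$.*

## 6 Conclusion

The zero competitive ratio of Greedy and the Whittle index is shared by every policy that decides from the free set. In the queue-free model with one reviewer per paper, the unavoidable loss is logarithmic in $1/(1-\rho)$.

Theorem 3 is an existence result with large constants, and its policy is not an index rule. We have no matching guarantee for $K\ge2$, for random arrivals, or for instances in which papers queue. Our bounds are worst-case and say nothing about a particular journal's trace. It remains open whether an efficient policy that tracks busy reviewers achieves a constant ratio at every load.

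# Supplementary Material

## A Proofs for the early-return instance

Summing geometric series gives, for $t\ge d$,
$$\frac\beta2\le\mathbb E N_t=K\,\mathbb EY\le\beta,\qquad K\Pr[Y>0]\le\frac{\beta}{7L},\qquad \Pr[S>0]\le\frac1{3L},\qquad \mathbb E S\le\frac1L. \tag{1}$$
The second quantity is the expected number of intervals that begin at a given step, and also the expected number that end there. Intervals are independent, so the upper bounds also apply to the other intervals when we condition on one of them.

Every review lasts at least $3L_n$ steps. In particular, the expert is assigned at rate at most $2/d$.

### Proof of Lemma 1

Suppose the expert is assigned at step $u$, and let $t_0=u+d$. If she returns early, keep her free until $t_0$, which her own interval allows. Every interval containing $t_0$ has begun by then, so its endpoints are known.

Suppose exactly one interval contains $t_0$, it has length $L_j$, and it contains the $L_j/2$ steps starting at $t_0$. Then assign her to the first of these papers with score at least $2^j$, or to the last if there is none. In all other cases assign her at $t_0$.

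The case with index $j$ has probability at least
$$\frac{KL_j}2\cdot\frac{\beta2^{-j}}{KL_j}\,(1-\beta)\ge\frac{\beta2^{-j}}4 .$$
It yields a score of at least $2^j$ with probability at least $1-e^{-1/2}>1/3$. Each assignment thus earns at least $\beta n/12$ in expectation, and assignments are at most $2d$ steps apart. ∎

### Proof of Theorem 1

Here $K=1$, $R=d$ and $\beta=16^{-n}$. The stated size and load follow from Definition 2 and (1).

A *round* lasts from one assignment of the expert to her next. The steps of a round at which she is free consist of one *return step* followed by zero or more *waiting steps*. Put $T_j=2^j/(8\beta)$. Divide the rounds into *runs*, ending a run at its first positive reward or after $T_n$ rounds.

Fix a run that starts with an assignment at step $u_0$, and condition on everything before that review's duration is drawn. Let the run have $\Gamma$ rounds and $\Lambda$ waiting steps. We show that
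$$\mathbb E[\text{reward of the run}]\le C\beta\,\mathbb E\Gamma. \tag{2}$$
Since $\Gamma$ is bounded, summing (2) over runs gives $\mathrm{Val}\le2C\beta/d$. Lemma 1 then gives the theorem.

*Reward of a run.* Give the $p$-th waiting step the threshold $2^j$, where $j\ge1$ is least with $p\le L_j$. Use $2^n$ if $p>L_n$. The reward is at most the sum of the scores at return steps, the scores at waiting steps that exceed their thresholds, and the last threshold. We have $\mathbb E[S;\,S>2^j]\le2^{-j}/L=2^j/L_j$. Hence
$$\mathbb E[\text{reward}]\le\frac{\mathbb E\Gamma}{L}+4+4\sum_{j=1}^{n-1}2^j\Pr[\Lambda>L_j].$$

By (1), a round earns a positive reward with probability at most $\beta/(7L)+\beta+1/(3L)\le2\beta$. Thus $\Pr[\Gamma\ge T_1]\ge1/2$, and $\beta\,\mathbb E\Gamma\ge1/8$. We claim that for $1\le j<n$,
$$\Pr[\Lambda>L_j]\le3\Pr[\Gamma>T_j]+8^j\beta. \tag{3}$$
This implies (2), because $\sum_jT_j\Pr[\Gamma>T_j]\le2\,\mathbb E\Gamma$ and $\sum_{j<n}16^j\beta\le1$.

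*Setup for (3).* Write $y=L_j$ and $T=T_j$. Let $u_1,u_2,\dots$ be the expert's later assignments, continuing past the end of the run if needed. Let $\mathcal S$ be the set of steps after $u_0$ at which she is free, stopped at the earliest of $u_T$, her $y$-th waiting step, and the moment just before her first early return.

Call step $u_0+kR+p$ *seat* $(k,p)$. While she is on time, $u_k$ is seat $(k,x_k)$, where $x_k$ counts her waiting steps so far. Her $p$-th waiting step, if it falls in round $k$, is then seat $(k,p)$.

Let $O$ be the set of reviewers assigned at seats $(0,1),\dots,(0,y)$. They are distinct, and they are chosen before any review assigned from $u_0$ onward returns.

Call a waiting step *regular* if exactly one other reviewer is free and that reviewer has just returned on time. That reviewer is the step's *partner*. A step of $\mathcal S$ is *standard* if it is regular and its partner lies in $O$ and has not been a partner since $u_0$. Let $\nu$ count the steps of $\mathcal S$ that are not standard.

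*Few steps are nonstandard.* There are at most $T$ return steps. A waiting step $t$ is regular unless $N_{t-1}\ge2$, an interval begins at $t$, or an interval ends at $t-1$. Summing over the $Ty$ possible seats, the expected number of irregular waiting steps is at most $Ty\,(\beta^2/2+2\beta/(7L))$.

To count the rest, let $O_k$ be the set of reviewers assigned at seats $(k,p)$ with $x_k<p\le y$, so that $O_0=O$. For $k\ge1$, call a reviewer in $O_k$ a *newcomer* unless the return preceding that assignment was on time and later than seat $(k,x_k)$. A newcomer was either left free at seat $(k,x_k)$ or returned early after it. So the number of newcomers is at most the number of intervals meeting seats $(k,0),\dots,(k,y)$. Its mean is at most $\beta+y\beta/(7L)$.

Any other reviewer in $O_k$ lies in $O_{k-1}$ and was not a partner in round $k$. Every partner at a step of $\mathcal S$ in round $k$ lies in $O_{k-1}$. Trace such a partner back through $O_{k-1},O_{k-2},\dots$. If we reach $O_0$, the step is standard. Otherwise we reach a round in which she was a newcomer, and this step is her first as a partner since that round. So each newcomer accounts for at most one regular nonstandard step.

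Adding the three counts and using $y\ge4L=4\beta^{-2}$,
$$\mathbb E\nu\le T\Big(1+\beta+\frac{y\beta^2}2+\frac{3y\beta}{7L}\Big)\le2Ty\beta^2=\frac{8^j\beta L}4 .$$

Let $\mathcal B$ be the event that the expert is early in one of the first $T$ rounds, or that a nonstandard step of $\mathcal S$ has a positive score. Whether a step is such a step is determined before its score is drawn. Hence
$$\Pr[\mathcal B]\le \frac{T\beta}{7L}+\frac{\mathbb E\nu}{3L}\le\frac{8^j\beta}6 .$$

*Marks.* For each $r\in O$, draw in advance a score and a string of random bits, to be used at the standard step with partner $r$ if it occurs. This does not change the law of the process. Call $r$ *marked* if this pair gives a positive reward when the free set consists of $r$ and the expert. This is well defined because the policy is a free-set policy. Let $U$ be the event that nobody in $O$ is marked.

Let $z_k$ be the number of consecutive steps, starting at $u_{k-1}+R$, at which $N_t\ge1$. If the expert is on time, round $k$ has at most $z_k$ waiting steps. The variable $z_k$ depends only on the durations of reviews assigned after $u_{k-1}$, so it is independent of $U$.

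If $z_k>i$, then either one interval contains $i+1$ given steps, or an interval contains the first of them and another contains the step just after that interval ends. Thus $\Pr[z_k>i]\le\mathbb E(Y-i)^++\beta^2$. Summing over $i<y$,
$$\mathbb E\min\{z_k,y\}\le\mathbb E[Y\min\{Y,y\}]+\beta^2y\le3\beta L2^j+\beta L2^j=\frac y{2T}.$$
By Markov's inequality, $z_1+\dots+z_T<y$ with probability at least $1/2$ given $U$. If this happens, $U$ holds and $\mathcal B$ fails, then the first $T$ rounds earn nothing. Therefore
$$\Pr[\Gamma>T]\ge\tfrac12\Pr[U]-\Pr[\mathcal B]. \tag{4}$$

Now let $\mathcal E$ be the event that $\mathcal S$ contains $y$ waiting steps and all partners at its standard steps are unmarked. On $\mathcal E$, at most $\nu$ of the pairs are unused. Given the history to the end of $\mathcal S$, each unused pair produces a mark with probability at most $1/(3L)$. So $\Pr[\mathcal E]\le\Pr[U]+\mathbb E\nu/(3L)$. If $\Lambda>y$, $\Gamma\le T$ and $\mathcal B$ fails, then $\mathcal E$ holds. Hence
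$$\Pr[\Lambda>y]\le\Pr[\Gamma>T]+\Pr[\mathcal B]+\Pr[U]+8^j\beta/12 .$$
Bounding $\Pr[U]$ by (4) gives (3). ∎

### Proof of Theorem 2

Suppose the expert is assigned at step $u$, and let $t_0=u+d$. Condition on the seed, the scores before $t_0$, and the durations of reviews assigned before $u$. These determine all choices up to step $u$, since $\mathbb E[D]<d$. We bound the expected reward of her next assignment.

Discard the event that she is early, or that one interval contains $t_0$ and another meets $[t_0,t_0+L_n]$. By (1) its probability is at most
$$\frac\beta{7L}+\beta\Big(\beta+\frac{L_n\beta}{7L}\Big)\le2\beta^2b^n .$$
It contributes at most $2\beta^2(2b)^n\le\beta$ to the expected reward.

Let $z$ count the consecutive steps from $t_0$ with $N_t\ge1$. She is assigned by step $t_0+z$. Outside the discarded event, if $z\ge1$ then a single interval contains $[t_0,t_0+z-1]$. If she is still free at a step $t_0+y$ with $0<y<z$, the other free reviewers are exactly the $K$ reviewers of paper $u+y$, all returning on time.

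Let $\tau$ be the least $y\in[1,L_n)$ at which the policy would choose her if shown this free set and its histories. Put $\tau=\infty$ if there is none. Reviews assigned from $u$ onward do not return by step $u+L_n$. So $\tau$ is a function of the conditioned variables and the scores, and it is independent of those reviews' durations. Her reward is at most
$$S^{(t_0)}+S^{(t_0+z)}+S^{(t_0+\tau)}\,\mathbf 1\{\text{an interval contains }[t_0,t_0+\tau]\},$$
where the last term is zero if $\tau=\infty$. The first two terms have total mean at most $2/L\le\beta$.

Let $k(y)$ be the least $j\ge1$ with $L_j>y$. An interval contains $[t_0,t_0+y]$ with probability at most $K\,\mathbb E(Y-y)^+\le2\beta\,2^{-k(y)}$. So the third term has mean at most
$$2\beta\,\mathbb E\max_{1\le y<L_n}2^{-k(y)}S^{(t_0+y)}\le2\beta\Big(1+\sum_{k=1}^nL_k2^{-k}\sum_{j>k}\frac{2^j}{L_j}\Big)\le2\beta\Big(1+\frac{2n}{b-2}\Big)=4\beta .$$

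Thus $\mathrm{Val}\le12\beta/d$, and Lemma 1 gives the ratio $288/n$. Finally, $d=4(16b^3)^n$ with $b=2n+2$, so $n=\Theta(\log d/\log\log d)$. ∎

## B Proofs for the matching guarantee

In this section $K=1$ and $d=R$. We use two correlation inequalities for finitely many independent variables, each taking finitely many real values.

- Two functions that are nonincreasing in every variable have nonnegative covariance (Harris 1960).
- The probability that two events are both certified by disjoint sets of variables is at most the product of their probabilities (Reimer 2000).

**Lemma 4.** *Take finitely many independent random intervals of integers, possibly empty, and a finite interval $J$. Let $M$ be the least number of them containing a point of $J$. If $\mathbb EM>0$, then $\Pr[M>\mathbb EM/2]\ge\min\{1,\mathbb EM\}/12$.*

*Proof.* A family that covers $J$ at least $j$ times contains $j$ disjoint covers. To see this, sweep from left to right while holding $j$ intervals, one per cover. When one ends, replace it by an interval that contains the next point and is not being held. The replacement has not been used before, since discarded intervals lie to the left.

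Reimer's inequality now gives $\Pr[M\ge i+j]\le\Pr[M\ge i]\Pr[M\ge j]$. Summing over $i,j\ge1$ gives $\mathbb EM^2\le\mathbb EM+2(\mathbb EM)^2$. The Paley–Zygmund inequality, $\Pr[M>\mathbb EM/2]\ge(\mathbb EM)^2/(4\,\mathbb EM^2)$, finishes the proof. ∎

### Proof of Lemma 2

Since $\kappa\le\mu$, the hypothesis gives $\ell\ge C_0\max\{1,\kappa\}$. For large $C_0$, therefore, $\ell$ is even, $m\le R$ and $q\le1$.

Let $Z_t$ indicate that paper $t$ goes to a member. Let $X(t)=\sum_{i\le t}Z_i$, and let $A(t)$ count returns of members up to step $t$. Then $e(t)=m+A(t)-X(t)$ members are left free after step $t$. Put
$$\sigma=\frac mR,\quad \theta=\frac{12}h,\quad k=\frac\ell2,\quad \varepsilon=\frac\mu\ell,\quad p_0=\frac p{48},\quad w(t)=\mathbb E\,e^{\theta(X(t)-\sigma t)} .$$
Since $h\le\sigma\ell\le2h$, we have $6\le\theta\sigma k\le12$.

Fix $t\ge2R$. Let $u=t-R$ and $\bar w=\max\{w(i):t-2R\le i<t\}$. The main step is the contraction
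$$w(t)\le(1-p_0/2)\,\bar w. \tag{5}$$

*Members' early returns matter little.* Let $\xi_y$ indicate that review $u+y$ has returned by step $t$. It has mean $P_y=\Pr[Y\ge y]$ and is independent of all coins and earlier durations. Put
$$A_y=X(u)+\sum_{i=1}^yZ_{u+i}\,\xi_i,$$
so that $A_{R-1}=A(t)$. Write $A'(t)=A_k$, and set
$$a=\mathbb Ee^{\theta(A(t)-\sigma u)},\qquad a'=\mathbb Ee^{\theta(A'(t)-\sigma u)} .$$
We show that
$$a'\le(1+C\varepsilon)\,\bar w,\qquad a-a'\le C\varepsilon\,\bar w. \tag{6}$$

Let $\Delta_y=e^{\theta A_y}-e^{\theta A_{y-1}}=(e^\theta-1)\,\xi_yZ_{u+y}\,e^{\theta A_{y-1}}$. Since $A_{y-1}\le X(u+y-1)$,
$$\mathbb E\Delta_y\le P_y\,\mathbb E\big[e^{\theta X(u+y)}-e^{\theta X(u+y-1)}\big].$$
Summing by parts over $y\le k$ gives $a'\le\bar w\,\mathbb Ee^{\theta\sigma\min\{Y,k\}}\le(1+C\varepsilon)\bar w$.

For $y>k$ we have $P_y\le\mu/k\le1/2$, so
$$\mathbb E\Delta_y\le2(e^\theta-1)P_y\,\mathbb E\big[Z_{u+y}(1-\xi_y)e^{\theta A_{y-1}}\big].$$
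Write $P_y=\sum_{z\ge y}\Pr[Y=z]$ and use $\sum_{y\le z}Z_{u+y}(1-\xi_y)=X(u+z)-A_z$. This gives
$$\sum_{y>k}\mathbb E\Delta_y\le2(e^\theta-1)\sum_{z>k}\Pr[Y=z]\;\mathbb E\big[(X(u+z)-A_z)\,e^{\theta A_z}\big].$$
The inequality $x\le e^{\theta x}/\theta$, applied to $x=X(u+z)-A_z-\sigma z$, yields
$$(X(u+z)-A_z)\,e^{\theta A_z}\le\sigma z\,e^{\theta A(t)}+\theta^{-1}e^{\theta(X(u+z)-\sigma z)} .$$
Because $\theta\le12$, we obtain
$$a-a'\le2(e^\theta-1)\Big(\sigma\mu\,a+\frac{\mu\,\bar w}{k\theta}\Big)\le C\varepsilon\,(a+\bar w).$$
For large $C_0$ this forces $a\le2\bar w$, and (6) follows. The same argument proves (6) with $t-\ell$ and $u-\ell$ in place of $t$ and $u$, and with the same $\bar w$.

*A long stretch of spare capacity delays the members.* Let $J=(t-\ell,t]$, and let $M$ be the minimum of $N$ on $J$. Let $H$ count the heads in $J$. Define the event $G=\{M\ge h,\ H\le h/4\}$.

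On $G$, a member assigned at $i\in J$ for reason (i) or (ii) leaves $e(i)\ge h$. After the last such step only heads can reduce $e$, so $e(t)\ge h-H$. If there is no such step, then $e(t)\ge A(t)-A(t-\ell)-H$. Thus $X(t)-m\le A(t)$ always, and on $G$,
$$X(t)-m\le\max\{A(t)-h,\ A(t-\ell)\}+h/4. \tag{7}$$

*Such a stretch is likely enough.* Let $\mathcal G$ be generated by the coins up to step $u+k$ and by $\min\{D_i,\,u+k-i+1\}$ for $i\le u+k$. It determines $Z_i$ for $i\le u+k$. Given $\mathcal G$, the durations remain independent.

The variable $M$ depends only on reviews $i>u-\ell$, and the conditioning affects fewer than $2\ell$ of these. Couple each affected duration $D_i$ with an unconditioned copy $\tilde D_i$ so that $D_i\le\tilde D_i$ whenever $\tilde D_i>2\ell$. Changing one duration changes $M$ by at most one, so
$$\mathbb E[M\mid\mathcal G]\ge\kappa-2\ell\Pr[D\le2\ell].$$
Counting the intervals that contain all of $J$ gives
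$$\kappa\ge\mathbb E(Y-\ell)^+\ge(R-3\ell)\Pr[D\le2\ell]\ge4\ell\Pr[D\le2\ell].$$
Hence $\mathbb E[M\mid\mathcal G]\ge\kappa/2$, and Lemma 4 gives $\Pr[M\ge h\mid\mathcal G]\ge p/24$. The coins in $J$ are independent of $\mathcal G$ and of the durations, and $\mathbb EH=h/8$. So $\Pr[G\mid\mathcal G]\ge p_0$.

*Contraction.* Put $g=p_0\mathbf 1_G/\Pr[G\mid\mathcal G]$. Then $0\le g\le1$ and $\mathbb E[g\mid\mathcal G]=p_0$. By (7) and $e^{-9}<0.1$,
$$e^{\theta(X(t)-m)}\le(1-0.9g)\,e^{\theta A(t)}+e^3g\,e^{\theta A(t-\ell)} .$$
Multiply by $e^{-\theta\sigma u}$ and take expectations. The left side becomes $w(t)$. By (6), replacing $A$ with $A'$ in both terms on the right costs at most $C\varepsilon\bar w$.

Given $\mathcal G$ and the coins in $J$, both $g$ and $A'(t)$ are nonincreasing in the durations. By Harris's inequality, the first term is then at most $(1-0.9p_0)\,a'$.

For the second term, $A'(t-\ell)\le X(u-k)$, which is $\mathcal G$-measurable. So that term is at most $e^{3-\theta\sigma k}p_0\,w(u-k)\le e^{-3}p_0\bar w$. Altogether,
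$$w(t)\le(1-0.9p_0+e^{-3}p_0+C\varepsilon)\,\bar w .$$
Since $\varepsilon\le p/C_0$, this gives (5) for large $C_0$.

*Occupancy.* Iterating (5) gives $w(t)=O\big((1-p_0/2)^{t/(2R)}\big)$ as $t\to\infty$. By Jensen's inequality,
$$\limsup_{t\to\infty}\frac{\mathbb EX(t)}t\le\sigma-\frac{p_0}{4\theta R}=\frac1R\Big(m-\frac{ph}{2304}\Big).$$

Let $e^\circ(t)=m-X(t)+X(t-R)$, with $X=0$ at nonpositive times. Its long-run average is at least $ph/2304$. We have $e^\circ(t)\le e(t)\le F_t$, because $A(t)\ge X(t-R)$.

If $Z_t=0$, then $e(t)\le h$ by rule (ii). If $Z_t=1$, then $e^\circ$ does not increase, and it drops by one when $t\le R$. So $e^\circ(t)\le h$ for all $t\ge R$. Therefore $\min\{F_t,h\}\ge e^\circ(t)$ for $t\ge R$, which proves the lemma. ∎

### Proof of Lemma 3

*Choosing the members.* Create $m$ places. Each independently samples reviewer $r$ with probability $f_r/(4\varphi m)$, and is blank otherwise. A reviewer sampled exactly once takes her place and is a *bidder*. Fill the remaining places with distinct other reviewers, who never bid.

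*The policy.* Suppose $F$ members are free and the score vector is $s$. Choose $\min\{F,h\}$ of them uniformly as candidates. Each candidate $r$ who is a bidder bids independently with probability $x_r(s)/f_r$. If there is exactly one bid, the bidder gets the paper.

Averaged over $s$, each free member wins in this way with probability at most $(h/F)(q/h)=q/F$. The reserve rule prescribes probability $q/F$ or $1/F$ for her. When there is no unique bid, randomize so that all the prescribed probabilities are met exactly.

For each fixed sample this is a free-set policy. Its places evolve according to the reserve rule, whatever the sample. So the set of candidate places at a step is independent of the sample and of the current score.

*Reward.* Fix $s$ and a candidate place that sampled $r$. Another place sampled $r$ with probability at most $f_r/(4\varphi)\le1/4$. Another candidate bids with probability at most $h\sum_{r'}x_{r'}(s)/(4\varphi m)\le1/4$. Each candidate place therefore earns, in expectation, at least
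$$\frac12\sum_r\frac{f_r}{4\varphi m}\,\mathbb E\Big[S_r\frac{x_r(S)}{f_r}\Big]=\frac{V(x)}{8\varphi m},$$
where the sum is over $r$ with $f_r>0$. The claimed bound thus holds on average over the finitely many samples. Each sample gives a finite Markov chain, whose long-run average exists, so the bound holds for one of them. ∎

### Proof of Theorem 3

By symmetry, uniformly random assignment earns $\sum_r\mathbb ES_r/R\ge\mathrm{OPT}/R$. We may therefore assume that $R$ exceeds any fixed constant.

Run an optimal policy for $T\ge2R$ steps. Given a class of its assignments, define
$$x_r(s)=\frac1T\sum_{t\le T}\Pr\big[\text{paper }t\text{ goes to }r\text{ and is in the class}\ \big|\ S^{(t)}=s\big].$$
The class earns $V(x)$ per step, and $\sum_rx_r(s)\le1$. By Wald's identity, each reviewer is assigned at most $(T+R)/\mathbb E[D]$ times in expectation. Hence $\mathbb Ex_r(S)\le3/(2\,\mathbb E[D])$.

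We split the assignments into $O(\log 2B)$ classes, ignoring at most $R$ of them. For each class we find a free-set policy earning $c\,V(x)$. Taking the best class and a large $T$ proves the theorem.

*Load at most one half.* Use a single class. Let the members be the $\lceil R/4\rceil$ reviewers with the largest $\mathbb E[S_rx_r(S)]$. Nominate at most one member, choosing $r$ with probability $x_r(s)/8$, and assign her if she is free. Otherwise assign a non-member if possible, and any free reviewer if not.

The number of busy reviewers is a sum of at most $R$ independent indicators, with mean at most $R/2$. There are at least $2R/3$ non-members. By Hoeffding's inequality they are all busy with probability at most $e^{-R/18}$. So at any step a given member is busy with probability at most
$$\mathbb E[D]\,\big(\mathbb Ex_r(S)/8+e^{-R/18}\big)\le1/2 .$$
The policy earns at least $V(x)/64$.

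From now on $\rho>1/2$, so each reviewer has at most $3T/R$ assignments in expectation.

*Short classes.* Call a class *short* if $x_r(s)\le C(1+\mu)/R$ for all $r$ and $s$, where $C$ is a sufficiently large absolute constant. Take $m=R$, $h=\lceil1+\mu\rceil$, $q=1$ and $f_r=\varphi=h/R$. A constant multiple of $x$ then satisfies the conditions of Lemma 3, with $\varphi m=h$.

Here $F_t=N_t+1$, and $N_t$ has mean $\mu$ and variance at most $\mu$. If $\mu\le8$, then $\mathrm{occ}\ge1\ge h/9$. Otherwise Chebyshev's inequality gives $\Pr[N_t\ge\mu/2]\ge1/2$, so $\mathrm{occ}\ge h/4$. In both cases Lemma 3 gives reward $c\,V(x)$.

*The classes.* If a free reviewer was last assigned at step $i$, her *lateness* at step $t$ is $t-i-R$. Ignore each reviewer's first assignment. Let $\ell_0$ be the least power of two that is at least $1+\mu$. Let $\ell_1$ be the greatest power of two that is at most $R/7$.

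If $\ell_0>\ell_1$, then $1\le14(1+\mu)/R$, and all assignments form one short class. Otherwise classify the assignments by lateness:

- below $2\ell_0$;
- in $[2\ell,4\ell)$, for each power of two $\ell$ with $\ell_0\le\ell<\ell_1$;
- at least $2\ell$, for $\ell=\ell_1$.

Since $R/(1+\mu)\le B$, there are $O(\log 2B)$ classes.

After each assignment a reviewer is free with lateness below $2\ell_0$ for at most $Y+2\ell_0$ steps. The current score is independent of her state. So the first class has $x_r(s)\le15(1+\mu)/R$ and is short.

*The class at scale $\ell$.* Put $\kappa=\kappa_\ell$ and $p=\min\{1,\kappa\}$. Let $f_r$ be the expected fraction of steps at which $r$ is free with lateness in $[\ell,4\ell)$. For $\ell=\ell_1$, count all lateness at least $\ell$. We claim that
$$x_r(s)\le f_r,\qquad \mathbb Ex_r(S)\le\frac{f_r}\ell,\qquad \sum_rf_r\le\kappa,\qquad \sum_rx_r(s)\le p,\qquad f_r\le\frac{14\,p\ell}R. \tag{8}$$

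The first bound holds because the score is independent of the state. The second holds because each assignment in the class is preceded by $\ell$ counted steps since that reviewer's previous assignment. For the third, a reviewer with lateness at least $\ell$ was left free at each of the previous $\ell$ steps. The fourth follows from the first and third, together with $\sum_rx_r(s)\le1$.

For the fifth bound, first let $\ell<\ell_1$. A reviewer assigned at step $i$ reaches lateness $\ell$ only if $N_t\ge1$ throughout $[i+R,\,i+R+\ell)$. This event depends only on later durations and has probability at most $p$. She is then counted for at most $3\ell$ steps, so $f_r\le9p\ell/R$. For $\ell=\ell_1$ we have $f_r\le p$ and $\ell_1>R/14$. This proves (8).

If $\kappa=0$, the class earns nothing. If $\mu>p\ell/C_0$, it is short by (8).

Otherwise take the rule of Lemma 2 and $\varphi=p\ell/R$. Then $ph\le\varphi m\le2ph$, $ph\ge\kappa/4$ and $q/h=1/(8\ell)$. By (8), the functions $x_r/112$ and the numbers $f_r/14$ satisfy the conditions of Lemma 3. Since $\mathrm{occ}\ge ph/2304$, that lemma gives a free-set policy with reward at least $c\,V(x)$. ∎
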